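\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\vol}{\operatorname{vol}}

\title{When the likelihood ratios have a joint density, the HUM-optimal combination of biomarkers is sufficient exactly for an even number of categories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several biomarkers are often merged into one score by maximizing the hypervolume under the ROC manifold (HUM), the probability that the score puts subjects from $M$ ordered categories in the right order. For two categories, the Neyman--Pearson lemma shows that the best score is the likelihood ratio. For more categories there are $M-1$ likelihood ratios but still only one score, and one expects the best score to discard some diagnostic information. We determine what it discards, for every $M$, assuming only that the log-likelihood ratios have a joint density. If $M$ is even, it discards nothing: every maximizer of HUM over all scores is a minimal sufficient statistic, and every near-maximizer is nearly sufficient. If $M$ is odd, no maximizer is sufficient, but each becomes sufficient when a single likelihood ratio is added to it. For $M\ge4$ and smooth biomarker densities whose log-likelihood ratios have a Jacobian of rank $M-1$ almost everywhere, every maximizer is discontinuous in every open set, and its percentile has zero gradient almost everywhere. This includes normal biomarkers with a common covariance matrix and affinely independent means. The results follow from an identity that also covers the concordance index and the average of adjacent AUCs.
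\end{abstract}

\section{Introduction}

A medical diagnosis seldom rests on one measurement. When several biomarkers are available, they are usually summarized by a single score, chosen to maximize an accuracy index derived from the receiver operating characteristic (ROC) curve. Any method of this kind approximates an ideal object, the score that would be best if the distributions were known and no functional form were imposed. To judge such methods, one needs to know what that score is like.

For two categories the matter is settled. Linear combinations that maximize the area under the ROC curve (AUC) were obtained under normality in \cite{su}, and from the empirical and the smoothed empirical AUC in \cite{pepe06,ma}. Among all combinations, the best is the likelihood ratio \cite{mcintosh,eguchi}. The optimal score is thus a sufficient statistic, and it can be taken as smooth as the densities. Sufficiency is also the reason why a new marker improves the best AUC exactly when it changes the risk of disease \cite{pepe13}.

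For $M$ ordered categories, the usual index is the hypervolume under the ROC manifold (HUM) \cite{scurfield,nakas,lifine}. Linear combinations have been fitted by empirical maximization \cite{zhang,das}, by parametric and stepwise procedures \cite{kang}, and through bounds built from adjacent AUCs \cite{hsu}. Maiti et al.\ \cite{maiti}, whose paper is our starting point, smooth the empirical HUM so that gradient methods apply, and study the large-sample behavior of the resulting coefficients.

Much less has been published about the unrestricted optimum. Cl\'emen\c{c}on, Robbiano and Vayatis \cite{crv} identify it when all the likelihood ratios are monotone functions of one statistic, so that the problem is one-dimensional from the outset. For criteria that are weighted sums of pairwise AUCs, Uematsu and Lee \cite{uematsu} obtain a ratio formula for three categories and for special weights. It is noted in \cite{lukasik} that there is no tractable optimal score for such criteria in general. Feng et al.\ \cite{feng} give a formula for the volume of the ROC body generated by all allocation rules, a quantity that is not tied to a single score.

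In this article we study the maximizers of HUM when the $M-1$ log-likelihood ratios have a joint density. A smooth score would then keep one of these $M-1$ dimensions and lose the others. We prove that an optimal score loses \emph{none} of them if $M$ is even, and \emph{exactly one} if $M$ is odd. With four categories, for instance, all three likelihood ratios can be recovered from the value of any optimal score. It is classical that a vector can be encoded in one real number (see \cite{denny} for a continuous encoding). Our point is that HUM forces such an encoding. When $M\ge4$ and the densities are smooth, with likelihood ratios of full rank, we also show that an optimal score is discontinuous in every open set. Thus the sufficiency conclusion of the Neyman--Pearson lemma extends to every even $M$, while regularity is lost from $M=4$ on.

The kidney injury study analyzed in \cite{maiti} shows that this range of $M$ is of practical interest. It has four biomarker measurements and four severity levels, two of which were merged for the analysis. If the log-likelihood ratios have a joint density, the ideal score retains all the diagnostic information before the merger and fails to do so after it.

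Section 2 defines the criteria and states the theorems. Section 3 draws the consequences for existing methods, and Section 4 discusses limitations. The main proofs are collected in the Appendix.

\section{Methods}

\subsection{HUM of an Arbitrary Combination}

Let $\X_1,\dots,\X_M$, $M\ge2$, be independent vectors of $d$ biomarkers, where $\X_j$ has the distribution $F_j$ of category $j$. Put
\[
F=\frac1M\sum_{j=1}^MF_j,\qquad p=(p_1,\dots,p_M)^T,\qquad p_j=\frac{dF_j}{dF}.
\]
The entries of $p$ sum to $M$, and $p_j/p_k$ is the likelihood ratio of categories $j$ and $k$. We write $\X$ for a vector with distribution $F$. A statistic is sufficient for $F_1,\dots,F_M$ if and only if $p(\X)$ is almost surely a function of it \cite{halmos}. It is minimal sufficient if it is in turn a function of $p(\X)$.

A \emph{score} is any real variable $V=s(\X,\zeta)$, where $s$ is measurable and $\zeta$ is an independent randomizer. Allowing randomization is convenient, although optimal scores will turn out not to use it. Let $V_j$ be the score of $\X_j$, with independent randomizers. The HUM of $V$ is
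\[
D(V)=P(V_1<V_2<\dots<V_M),
\]
with ties broken uniformly at random. For a linear score $\bbeta^T\X$ without ties, this is the criterion $D(\bbeta)$ of \cite{maiti}. A score is \emph{optimal} if it attains $D^*=\sup_VD(V)$.

Let $G$ be the distribution function of $V$, and let $\zeta'$ be an independent uniform variable. The \emph{percentile}
\[
U=G(V-)+\zeta'\{G(V)-G(V-)\}
\]
is uniform on $[0,1]$ and has the same HUM as $V$. In category $j$ it has density $b_j$, where
\[
b(t)=(b_1(t),\dots,b_M(t))^T=E\{p(\X)\mid U=t\}.
\]

\subsection{Ordering Criteria and the Exchange Matrix}

Our argument covers a family of criteria. For a set $A=\{j_1<\dots<j_m\}$ of at least two categories, let $D_A(V)=P(V_{j_1}<\dots<V_{j_m})$. An \emph{ordering criterion} is a sum
\[
D_\omega(V)=\sum_A\omega_AD_A(V),\qquad\omega_A\ge0,
\]
in which $\omega_A>0$ for some $A$ that contains $M$. HUM uses the single set $A=\{1,\dots,M\}$. Sets of size two give weighted sums of AUCs.

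Fix a score. For $j\in A$, let $L^A_j(t)$ be the probability that the subjects from the categories of $A$ below $j$ are correctly ordered and have percentiles below $t$. Let $R^A_j(t)$ be the probability that those from the categories of $A$ above $j$ are correctly ordered and have percentiles above $t$. An empty condition has probability one. Define a vector $w(t)$ and a skew-symmetric matrix $\Omega(t)$ by
\begin{equation}\label{eq:def}
w_j(t)=\sum_{A\ni j}\omega_AL^A_j(t)R^A_j(t),\qquad
\Omega_{jk}(t)=\sum_{\substack{A:\ j,k\text{ are}\\ \text{consecutive in }A}}\omega_AL^A_j(t)R^A_k(t)\quad(j<k).
\end{equation}
Here $w_j(t)$ is the reward for placing a subject from category $j$ at percentile $t$. We call $\Omega(t)$ the \emph{exchange matrix}. If two small adjacent groups near percentile $t$ have likelihood vectors $z$ and $z'$, the advantage of putting the first below the second is, to leading order, proportional to $z^T\Omega(t)z'$.

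\subsection{Sufficiency of the Optimal Combination}

We use two regularity conditions.
\begin{itemize}
\item[A1.] The $F_j$ are mutually absolutely continuous, and the vector $(\log\{p_j(\X)/p_1(\X)\})_{j=2}^M$ has a Lebesgue density on $\R^{M-1}$.
\item[A2.] The $F_j$ are concentrated on an open set $\mathcal X\subset\R^d$, on which they have positive, continuously differentiable densities. The Jacobian of $(\log(p_j/p_1))_{j=2}^M$ has rank $M-1$ almost everywhere on $\mathcal X$.
\end{itemize}
Condition (A2) implies (A1), because near a point of full rank the log-likelihood ratios form part of a $C^1$ coordinate system. For positive real-analytic densities on a connected set, it is enough to check the rank at one point.

\begin{theorem}[Parity]\label{th:parity}
Suppose that (A1) holds. A score that maximizes HUM exists. Every such score $V$ is almost surely a function of $p(\X)$, and has the following properties.
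\begin{itemize}
\item[(a)] If $M$ is even, $V$ is minimal sufficient. Its percentile satisfies $p(\X)=b(U)$ almost surely.
\item[(b)] If $M$ is odd, $V$ is not sufficient, but the pair $(V,\,p_1(\X)/p_2(\X))$ is minimal sufficient.
\end{itemize}
\end{theorem}

In case (a), the likelihood ratios computed from the one-dimensional distributions of the score equal those computed from the whole panel. This extends the equivalence of null hypotheses in \cite{pepe13} beyond two categories.

\begin{corollary}[Value of additional biomarkers]\label{co:added}
Suppose that (A1) holds and $M$ is even. Let $T(\X)$ be any statistic, such as a subset of the biomarkers. The supremum of HUM over scores based on $T$ equals $D^*$ if and only if $T$ is sufficient. If (A1) holds and $M$ is odd, some statistic attains $D^*$ without being sufficient.
\end{corollary}

Both statements rest on the following theorem. Part (a) is the standard first-order condition, and part (b) is the main step.

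\begin{theorem}[Information in an optimal score]\label{th:main}
Suppose that (A1) holds. Every ordering criterion has a maximizer. Let $V$ be any maximizer, with associated $U$, $b$, $w$ and $\Omega$.
\begin{itemize}
\item[(a)] $V$ has a continuous distribution. Almost surely, $U$ is the unique maximizer of $t\mapsto w(t)^Tp(\X)$ on $[0,1]$.
\item[(b)] Almost surely, $\Omega(U)p(\X)$ is a positive multiple of $\Omega(U)b(U)$.
\item[(c)] $V$ is sufficient if and only if $\Omega(t)$ is nonsingular for almost every $t$.
\end{itemize}
\end{theorem}

Parity enters because a skew-symmetric matrix of odd order is singular.

\medskip\noindent
Remark: The idea behind (b) is as follows. Rearranging subjects within a short range of percentiles adds a small loop to the path $t\mapsto\int_0^tb$. The second-order gain is the area of this loop as measured by $\Omega$. Such loops underlie Goh's condition in optimal control \cite{goh}, and the maximization of such areas over orderings appears in symplectic geometry \cite{haim}. An argument of Goh's type suggests only that $z^T\Omega z'=0$ for subjects with the same score. For even $M$, this would still allow a score to lose $M/2-1$ dimensions. To go further, we show that a displacement of $p$ orthogonal to $w'$ has very little effect on the percentile. Pairing such displacements with the variation left inside a level set produces loops whose gain exceeds their cost by an arbitrarily large factor. The scales at which this can be done are found by averaging entropies, in the spirit of \cite{hochman}.

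\medskip\noindent
Remark: Some condition like (A1) is needed. Let $M=4$, let $F_1$ and $F_3$ be normal with equal variances and different means, and let $F_2$ and $F_4$ be distinct point masses. Conditioning on the percentile of $\X_2$ bounds HUM by the largest product of sensitivity and specificity for $F_1$ against $F_3$. A four-valued score attains this bound, and it is not sufficient.

\subsection{Irregularity and Nearly Optimal Combinations}

\begin{theorem}[Irregularity]\label{th:rough}
Suppose that (A2) holds and $M\ge4$, and let $V$ maximize HUM. There is no open ball in $\mathcal X$ on which $V$ agrees almost everywhere with a continuous function of the biomarkers. Moreover, the percentile of $V$ has a version that is differentiable, with gradient zero, at almost every point of $\mathcal X$. Both conclusions hold under (A2) for a maximizer of any ordering criterion, provided that $\Omega(t)$ has rank at least four for almost every $t$.
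\end{theorem}

The next theorem shows that these phenomena are not confined to exact maximizers.

\begin{theorem}[Nearly optimal scores]\label{th:near}
\leavevmode
\begin{itemize}
\item[(a)] Suppose that (A1) holds and $M$ is even. For every $\varepsilon>0$ there is a $\delta>0$, depending on $F_1,\dots,F_M$, such that every score with $D(V)\ge D^*-\delta$ satisfies
\[
E\,\bigl|p(\X)-E\{p(\X)\mid V\}\bigr|^2\le\varepsilon .
\]
\item[(b)] Suppose that (A2) holds and $M\ge4$. Let $s_n(\X)$ be scores with continuous distribution functions $G_n$, whose HUM tends to $D^*$. Then the functions $G_n\circ s_n$ are not equicontinuous on any open ball in $\mathcal X$.
\end{itemize}
\end{theorem}

\section{Existing Methods}

\subsection{Linear and Min-Max Combinations}

The empirical method \cite{zhang} and the smoothed method \cite{maiti} target the best linear combination. Under (A2), a nonzero linear score has no ties. By dominated convergence, $D(\bbeta)$ is then continuous on the unit sphere and attains its maximum there. Theorem~\ref{th:rough} therefore gives
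\[
\sup_{\bbeta}D(\bbeta)<D^*\qquad\text{under (A2), for }M\ge4 .
\]
The same argument applies to polynomials of any fixed degree. A min-max combination \cite{liu} is continuous, so it is not optimal either. By Theorem~\ref{th:near}(b), larger families of continuous scores can close the gap only by becoming arbitrarily steep, on the percentile scale, in every region of the biomarker space.

\subsection{Parametric Method under Normality}

Let $F_j=N(\mu_j,\Sigma)$ with $\Sigma$ nonsingular. If the means lie in order along a line, the likelihood ratios are monotone in one linear score, and that score is optimal \cite{crv}. The three normal scenarios simulated in \cite{maiti} are of this kind. In general, the gradient of $\log(p_j/p_1)$ is $\Sigma^{-1}(\mu_j-\mu_1)$, so (A2) holds exactly when the means are affinely independent. If $d\ge M-1$, this is true for almost every choice of means. For four such categories, every optimal score is almost surely a one-to-one function of the three linear discriminants $(\mu_j-\mu_1)^T\Sigma^{-1}\X$.

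\subsection{Fr\'echet Bound and Other Pairwise Criteria}

One might hope to avoid this behavior by replacing HUM with a pairwise criterion. The lower bound method of \cite{hsu} maximizes the average of the adjacent AUCs. The concordance index, which is the criterion of maximum rank correlation \cite{han}, has weights proportional to $\pi_j\pi_k$, where $\pi_j>0$ is the prevalence of category $j$. For any pairwise criterion the exchange matrix is constant, with $\Omega_{jk}=\omega_{\{j,k\}}$ for $j<k$.

\begin{corollary}[Pairwise criteria]\label{co:pair}
Suppose that (A1) holds. Every maximizer of a pairwise ordering criterion is almost surely a one-to-one function of the direction $\Omega p(\X)/|\Omega p(\X)|$. For the average of adjacent AUCs and for the concordance index, a maximizer is sufficient if and only if $M$ is even. For these two criteria, the conclusions of Theorem~\ref{th:rough} hold under (A2) when $M\ge4$.
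\end{corollary}

Thus a weight matrix of rank $2r$ forces the score to carry $2r-1$ dimensions of information. When $r=1$, the direction is described by one ratio of linear functions of $p$, in agreement with the formulas of \cite{uematsu}. The weights $(k-j)\pi_j\pi_k$ are an example.

\section{Discussion}

Combining biomarkers is usually regarded as dimension reduction. We have shown that, when the log-likelihood ratios have a joint density, maximizing HUM without constraints removes at most one of their dimensions, and removes none when the number of categories is even. Under (A2) and with four or more categories, the optimal score is discontinuous in every open set. Restricting it to be linear or smooth, as in \cite{maiti}, therefore defines a different target, and regularity has to be imposed if it is wanted.

Sufficiency does not mean that $M-1$ cut points on the optimal score reproduce the Bayes classifier, since the map from the score to the likelihood ratios need not be monotone. Our results are also qualitative. They give neither a closed form nor uniqueness for the optimal score. They do not bound the gap between the best linear HUM and $D^*$, which may be small in a given application. Finally, (A2) requires $d\ge M-1$, and smaller panels with smooth densities remain to be studied.

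\begin{thebibliography}{99}\small
\bibitem{su} Su JQ, Liu JS. Linear combinations of multiple diagnostic markers. \emph{J Am Stat Assoc} 1993; 88:1350--1355.
\bibitem{pepe06} Pepe MS, Cai T, Longton G. Combining predictors for classification using the area under the receiver operating characteristic curve. \emph{Biometrics} 2006; 62:221--229.
\bibitem{ma} Ma S, Huang J. Combining multiple markers for classification using ROC. \emph{Biometrics} 2007; 63:751--757.
\bibitem{mcintosh} McIntosh MW, Pepe MS. Combining several screening tests: optimality of the risk score. \emph{Biometrics} 2002; 58:657--664.
\bibitem{eguchi} Eguchi S, Copas J. A class of logistic-type discriminant functions. \emph{Biometrika} 2002; 89:1--22.
\bibitem{pepe13} Pepe MS, Kerr KF, Longton G, Wang Z. Testing for improvement in prediction model performance. \emph{Stat Med} 2013; 32:1467--1482.
\bibitem{scurfield} Scurfield BK. Multiple-event forced-choice tasks in the theory of signal detectability. \emph{J Math Psychol} 1996; 40:253--269.
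\bibitem{nakas} Nakas CT, Yiannoutsos CT. Ordered multiple-class ROC analysis with continuous measurements. \emph{Stat Med} 2004; 23:3437--3449.
\bibitem{lifine} Li J, Fine JP. ROC analysis with multiple classes and multiple tests: methodology and its application in microarray studies. \emph{Biostatistics} 2008; 9:566--576.
\bibitem{zhang} Zhang Y, Li J. Combining multiple markers for multi-category classification: an ROC surface approach. \emph{Aust N Z J Stat} 2011; 53:63--78.
\bibitem{das} Das P, et al. Estimating the optimal linear combination of biomarkers using spherically constrained optimization. arXiv:1909.04024, 2019.
\bibitem{kang} Kang L, Xiong C, Crane P, Tian L. Linear combinations of biomarkers to improve diagnostic accuracy with three ordinal diagnostic categories. \emph{Stat Med} 2013; 32:631--643.
\bibitem{hsu} Hsu MJ, Chen YH. Optimal linear combination of biomarkers for multi-category diagnosis. \emph{Stat Med} 2016; 35:202--213.
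\bibitem{maiti} Maiti R, Li J, Das P, Feng L, Hausenloy D, Chakraborty B. A distribution-free smoothed combination method of biomarkers to improve diagnostic accuracy in multi-category classification. arXiv:1904.10046, 2019.
\bibitem{crv} Cl\'emen\c{c}on S, Robbiano S, Vayatis N. Ranking data with ordinal labels: optimality and pairwise aggregation. \emph{Mach Learn} 2013; 91:67--104.
\bibitem{uematsu} Uematsu K, Lee Y. Statistical optimality in multipartite ranking and ordinal regression. \emph{IEEE Trans Pattern Anal Mach Intell} 2015; 37:1080--1094.
\bibitem{lukasik} Lukasik M, Chen L, Narasimhan H, Menon AK, et al. Bipartite ranking from multiple labels: on loss versus label aggregation. arXiv:2504.11284, 2025.
\bibitem{feng} Feng K, Hong H, Li J, Wei W. Optimal allocation and volume under surface. arXiv:2609.38875, 2026.
\bibitem{denny} Denny JL. A continuous real-valued function on $E^n$ almost everywhere 1--1. \emph{Fund Math} 1964; 55:95--99.
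\bibitem{halmos} Halmos PR, Savage LJ. Application of the Radon--Nikodym theorem to the theory of sufficient statistics. \emph{Ann Math Stat} 1949; 20:225--241.
\bibitem{goh} Goh BS. Necessary conditions for singular extremals involving multiple control variables. \emph{SIAM J Control} 1966; 4:716--731.
\bibitem{haim} Haim-Kislev P. On the symplectic size of convex polytopes. \emph{Geom Funct Anal} 2019; 29:440--463.
\bibitem{hochman} Hochman M, Shmerkin P. Local entropy averages and projections of fractal measures. \emph{Ann Math} 2012; 175:1001--1059.
\bibitem{liu} Liu C, Liu A, Halabi S. A min-max combination of biomarkers to improve diagnostic accuracy. \emph{Stat Med} 2011; 30:2005--2014.
\bibitem{han} Han AK. Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. \emph{J Econometrics} 1987; 35:303--316.
\bibitem{brenier} Brenier Y. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Commun Pure Appl Math} 1991; 44:375--417.
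\bibitem{evans} Evans LC, Gariepy RF. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{federer} Federer H. \emph{Geometric Measure Theory}. Springer, 1969.
\end{thebibliography}

\section*{Appendix}

We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for an open ball, $\vol$ for Lebesgue measure on $\R^M$, and $\|\xi\|$ for the total variation of a vector measure. We abbreviate $p(\X)$ to $p$. The positive constants $c$ and $C$ may change from line to line.

\subsection*{A1: Proof of Theorem \ref{th:parity}}

We deduce the theorem from Theorem~\ref{th:main}, which is proved next. By part (a) of that theorem, $U$ is a function of $p$, and $U=G(V)$ and $V=G^{-1}(U)$ almost surely.

Under (A1), the entries of $p$ are positive almost surely, so those of $b$ are positive almost everywhere. For HUM and $0<t<1$, the matrix $\Omega(t)$ is therefore tridiagonal with $\Omega_{j,j+1}(t)>0$. If $M$ is even, its determinant is $(\Omega_{12}\Omega_{34}\cdots\Omega_{M-1,M})^2>0$. Theorem~\ref{th:main}(b) shows that $p$ is a multiple of $b(U)$. Both vectors have sum $M$, so they are equal.

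If $M$ is odd, $\Omega(t)$ is singular, and $V$ is not sufficient by Theorem~\ref{th:main}(c). Solving $\Omega(t)v=0$ row by row shows that the kernel is spanned by a vector $v(t)$ with $v_1=1$ and $v_2=0$. By Theorem~\ref{th:main}(b), $p$ is a positive multiple of $b(U)+\tau v(U)$ for a random scalar $\tau$. Hence $p_1/p_2=\{b_1(U)+\tau\}/b_2(U)$. The pair $(U,p_1/p_2)$ thus determines $\tau$, and so determines $p$. \qed

\subsection*{A2: Proof of Theorem \ref{th:main}}

\paragraph{Existence.}
Consider all joint laws of $(p,U)$ in which $p$ has its given law and $U$ is uniform. They form a weakly compact set, and each is realized by a randomized score. In terms of independent copies $(p^{(i)},U^{(i)})$,
\[
D_A=E\Bigl\{I(U^{(1)}<\dots<U^{(m)})\prod_{i=1}^mp^{(i)}_{j_i}\Bigr\}.
\]
The integrand is bounded and is continuous outside the set of ties, which has probability zero. So $D_\omega$ is weakly continuous and attains its maximum. This argument does not use (A1).

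From now on, fix a maximizer. Since $0\le b_j\le M$, the functions $w$ and $\Omega$ are Lipschitz. If $j<k$ are consecutive in $A$, then $(L_k^A)'=b_jL_j^A$ and $(R_j^A)'=-b_kR_k^A$ almost everywhere. Differentiating \eqref{eq:def} gives
\begin{equation}\label{eq:wprime}
w'(t)=-\Omega(t)b(t),\qquad w_M'(t)=\sum_{j<M}\Omega_{jM}(t)b_j(t)>0\qquad\text{for almost every }t.
\end{equation}
The inequality uses the positivity of $b$ and the assumption that $\omega_A>0$ for some $A\ni M$. In particular, $w_M$ is strictly increasing.

For a nonatomic $\R^M$-valued measure $\gamma$ on $[0,1]$, put
\[
H(\gamma)=\sum_A\omega_A\int_{t_1<\dots<t_m}\gamma_{j_1}(dt_1)\cdots\gamma_{j_m}(dt_m).
\]
If $\gamma_j$ is the law of a score in category $j$, then $H(\gamma)$ is the value of the criterion. Below, $\gamma(dt)=b(t)\,dt$.

\begin{lemma}\label{le:expand}
Let $\xi$ be a nonatomic $\R^M$-valued measure with $\xi([0,1])=0$ and $\|\xi\|\le2M$, concentrated on an interval $J\subset[0,1]$ of length at most $h$. For $t_0\in J$,
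\[
H(\gamma+\xi)-H(\gamma)=\int w^Td\xi+\frac12\iint_{s<t}\xi(ds)^T\Omega(t_0)\xi(dt)+O(h\|\xi\|^2+\|\xi\|^3),
\]
with a constant depending only on $M$ and the weights.
\end{lemma}

\begin{proof}
Expand $H$ by multilinearity. The terms with one factor $\xi$ give $\int w^Td\xi$, and those with three or more are $O(\|\xi\|^3)$. Consider a term with exactly two factors $\xi_j,\xi_k$, where $j<k$. If $j$ and $k$ are not consecutive in $A$, an intermediate variable is confined to $J$, and the term is $O(h\|\xi\|^2)$. Otherwise it equals
\[
\omega_A\iint_{s<t}L_j^A(s)R_k^A(t)\,\xi_j(ds)\xi_k(dt),
\]
and evaluating $L_j^A$ and $R_k^A$ at $t_0$ changes it by $O(h\|\xi\|^2)$. Finally, $\xi$ is nonatomic with total mass zero, so $\iint_{s<t}\xi_j(ds)\xi_k(dt)=-\iint_{s<t}\xi_k(ds)\xi_j(dt)$. This gives the stated form.
\end{proof}

\paragraph{Proof of (a).}
For $z\in\R^M$, let $\varphi(z)=\max_{0\le t\le1}w(t)^Tz$, and let $f(z)$ be the smallest maximizer. The function $\varphi$ is convex and Lipschitz. The function $f$ is lower semicontinuous, hence Borel, and $f(rz)=f(z)$ for $r>0$.

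Let $\tilde U$ be any score in $[0,1]$ with a continuous distribution. Use $\tilde U$ with probability $\varepsilon$ and $U$ otherwise, and let $\varepsilon\to0$ in Lemma~\ref{le:expand}. Optimality gives $E\,w(\tilde U)^Tp\le E\,w(U)^Tp$. Taking for $\tilde U$ a small continuous perturbation of $f(p)$ and passing to the limit, we get $E\varphi(p)\le E\,w(U)^Tp$. So $U$ maximizes $w(t)^Tp$ almost surely.

It is convenient to work in $\R^M$ rather than on a simplex. Let $Z=\rho p$, where $\rho$ is independent and uniform on $[1/2,3/2]$. By (A1), $Z$ has a Lebesgue density $g$, and it lies almost surely in the interior of $Q=[0,2M]^M$. We now argue as in \cite{brenier}. The function $\varphi$ is almost surely differentiable at $Z$, and then every maximizer $t$ satisfies $w(t)=\nabla\varphi(Z)$. As $w$ is injective, the maximizer is unique, and $U=f(Z)=f(p)$ almost surely. An atom of $V$ would make $U$ depend on $\zeta'$, so $V$ has no atoms. This proves (a).

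\paragraph{Consequences of (a).}
Adding the inequalities that define $f(z)$ and $f(z')$ gives
\begin{equation}\label{eq:mono}
\{w(f(z))-w(f(z'))\}^T(z-z')\ge0\qquad(z,z'\in\R^M).
\end{equation}
In particular, $f$ is nondecreasing in the direction $e=(0,\dots,0,1)^T$. Since $f(z')$ is optimal for $z'$, we also have
\begin{equation}\label{eq:cost}
\{w(f(z))-w(f(z'))\}^Tz\le\{w(f(z))-w(f(z'))\}^T(z-z')\le C|f(z)-f(z')|\,|z-z'|.
\end{equation}

Next, for almost every $z$ in $\{g>0\}$ there is a $c_z>0$ such that, with $t=f(z)$,
\begin{equation}\label{eq:quad}
\{w(t)-w(s)\}^Tz\ge c_z(s-t)^2\qquad(0\le s\le1).
\end{equation}
Indeed, by Aleksandrov's theorem \cite{evans}, a convex function has a second-order expansion at almost every point. As $\varphi$ is Lipschitz, at such a point there is a $C_z$ with
\[
w(s)^T(z+v)\le\varphi(z+v)\le w(t)^T(z+v)+C_z|v|^2\qquad(v\in\R^M).
\]
The choice $v=\{w(s)-w(t)\}/(2C_z)$ shows that the left side of \eqref{eq:quad} is at least $|w(s)-w(t)|^2/(4C_z)$. Because $U$ is uniform, we may assume that $w_M'(t)$ exists and is positive. Strict monotonicity of $w_M$ then bounds $|w(s)-w(t)|/|s-t|$ away from zero, which proves \eqref{eq:quad}. Combining \eqref{eq:cost} and \eqref{eq:quad} yields
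\begin{equation}\label{eq:lip}
|f(z')-f(z)|\le(C/c_z)\,|z'-z|\qquad(z'\in\R^M).
\end{equation}

Finally, let $\tilde U\in[0,1]$ be any randomized function of $Z$ with a continuous distribution. Then $\tilde\gamma=E\{Z\,I(\tilde U\in\cdot)\}$ satisfies $H(\tilde\gamma)\le H(\gamma)$. The reason is that $\tilde\gamma_j$ is the law in category $j$ of the score obtained by applying the same rule to $\rho^*p$, where $\rho^*$ is independent with density $r$ on $[1/2,3/2]$.

The next lemma is the second-order condition. Throughout, $l=12M$.

\begin{lemma}\label{le:loop}
Let $J\subset[0,1]$ be an interval of length at most $h$, let $t_0\in J$, and let $I_1<\dots<I_l$ be disjoint subintervals of $J$. Let $B_a=B(z_a,r_a)$ be finitely many disjoint balls with $r_a\le1$. Suppose that $P(Z\in B_a,\,U\in I_i)\ge m_a>0$ for all $a$ and $i$. Then
\[
S:=\sum_{a,a'}m_am_{a'}\,|z_a^T\Omega(t_0)z_{a'}|\le C\Bigl(h\sum_am_ar_a+h^3\Bigr),
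\]
where $C$ depends only on $M$ and the weights.
\end{lemma}

\begin{proof}
Write $\Omega=\Omega(t_0)$. Let $\mu_{ai}$ be the conditional law of $Z$ given $Z\in B_a$ and $U\in I_i$, and let $\nu_{ai}$ be its image under $f$. Then $\nu_{ai}$ is nonatomic, $\sum_{a,i}m_a\mu_{ai}$ is at most the law of $Z$, and $l\sum_am_a\le h$. The centers $z_a$ lie within distance one of $Q$.

Take numbers $\alpha_{ai}\in[-1,1]$ with $\sum_i\alpha_{ai}=0$. For each $a$, give the subpopulation $m_a\sum_i\mu_{ai}$ new scores, drawn independently of $Z$ from $l^{-1}\sum_i(1+\alpha_{ai})\nu_{ai}$. Leave all other percentiles unchanged. If $\bar z_a\in B_a$ is the mean of $l^{-1}\sum_i\mu_{ai}$, the measure $\gamma$ changes by
\[
\xi=\sum_{a,i}m_a\Bigl\{(1+\alpha_{ai})\bar z_a\nu_{ai}-\int z\,\delta_{f(z)}\,\mu_{ai}(dz)\Bigr\}.
\]
Put $\xi_0=\sum_{a,i}m_a\alpha_{ai}z_a\nu_{ai}$. Then $\|\xi\|+\|\xi_0\|\le Ch$ and $\|\xi-\xi_0\|\le C\sum_am_ar_a$. A point $z\in B_a$ that is moved goes from $f(z)\in J$ to $f(z')\in J$ for some $z'\in B_a$. By \eqref{eq:cost}, $\int w^Td\xi\ge-Ch\sum_am_ar_a$. Since $H(\gamma+\xi)\le H(\gamma)$, Lemma~\ref{le:expand} gives
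\begin{equation}\label{eq:area}
\iint_{s<t}\xi_0(ds)^T\Omega\,\xi_0(dt)\le C\Bigl(h\sum_am_ar_a+h^3\Bigr).
\end{equation}

We now choose the $\alpha_{ai}$, assuming $S>0$. Let $\mathcal K=\{\sum_am_a\sigma_az_a:|\sigma_a|\le1\}$, and let $k\le M$ be the dimension of its span. Choose $u_1,\dots,u_k\in\mathcal K$ spanning a parallelepiped of maximal volume. By Cramer's rule, the coordinate functionals $\chi_i$ of this basis satisfy $|\chi_i|\le1$ on $\mathcal K$. That is, $\sum_am_a|\chi_i(z_a)|\le1$. Expanding $z_a$ in the basis, we get
\[
S\le\sum_{i=1}^k\sum_{a'}m_{a'}|u_i^T\Omega z_{a'}|\le M\max_{u,v\in\mathcal K}u^T\Omega v .
\]
Let $u=\sum_am_a\sigma_az_a$ and $v=\sum_am_a\sigma'_az_a$ attain the maximum. Split $1,\dots,l$ into four consecutive blocks of $3M$ indices, and set $\alpha_{ai}$ equal to $\sigma_a$, $\sigma'_a$, $-\sigma_a$ and $-\sigma'_a$ on these blocks. Then $\xi_0(I_i)$ equals $u$, $v$, $-u$ and $-v$, respectively.

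Pairs $(s,t)$ in different intervals contribute
\[
\sum_{i<i'}\xi_0(I_i)^T\Omega\,\xi_0(I_{i'})=2(3M)^2u^T\Omega v\ge18MS
\]
to the left side of \eqref{eq:area}. Pairs within any one interval contribute at least $-S$. The left side is therefore at least $6MS$, and the lemma follows.
\end{proof}

\paragraph{Proof of (b).}
By \eqref{eq:wprime}, it suffices to prove that $\Omega(U)Z$ is almost surely a multiple of $w'(U)$. The multiple in (b) is then positive, because $\Omega(U)p$ and $\Omega(U)b(U)$ both have a negative last coordinate. Suppose that this fails with positive probability. At a point $z$ where it fails, put $t=f(z)$, and let $y(z)$ be the unit vector along the component of $\Omega(t)z$ orthogonal to $w'(t)$. Then
\[
y(z)^Tw'(t)=0,\qquad y(z)^T\Omega(t)z>0 .
\]

\emph{Step 1: a uniform set.} There are a $\kappa>0$ and a compact set $\mathcal E$ of such points, with positive volume and in the interior of $Q$, such that:
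\begin{itemize}
\item[(i)] $w_M'(f(z))\ge2\kappa$ and $y(z_0)^T\Omega(f(z_0))z\ge2\kappa$ for all $z,z_0\in\mathcal E$;
\item[(ii)] $|f(z')-f(z)|\le|z'-z|/\kappa$ for all $z\in\mathcal E$ and $z'\in\R^M$;
\item[(iii)] $w(s)-w(t)-(s-t)w'(t)=o(|s-t|)$ as $s\to t$, uniformly over $t\in f(\mathcal E)$;
\item[(iv)] $\vol(B(z,r)\cap\{g<\kappa\})=o(r^M)$ as $r\to0$, uniformly over $z\in\mathcal E$.
\end{itemize}
To see this, use \eqref{eq:wprime} and \eqref{eq:lip} to choose $\kappa$ so that (ii), $g(z)\ge\kappa$, $w_M'(f(z))\ge2\kappa$ and $y(z)^T\Omega(f(z))z\ge3\kappa$ hold on a set of positive volume. Passing to a subset of small diameter gives (i). The Lebesgue density theorem and Egorov's theorem give (iii) and (iv) on a further compact subset of positive volume.

\emph{Step 2: displacements along $y$ have little effect.} Let $\delta=\kappa/\operatorname{Lip}(w)\le1/2$. For an interval $I$ of length $\eta$, let $I^*$ be its open $\eta$-neighborhood in $[0,1]$. We claim that for every $\Lambda\ge1$ there is an $\varepsilon_\Lambda>0$ with the following property.

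\begin{quote}
Let $z_0\in\mathcal E$ and $t_0=f(z_0)$. Let $I\subset[t_0-\Lambda\eta,t_0+\Lambda\eta]$ be an interval of length $\eta\in(0,\varepsilon_\Lambda]$. Suppose that $f(x-re)$ and $f(x+re)$ lie in $I$, for some $x\in\R^M$ and $r>0$. If
\[
z'=x+r\{v+\tau y(z_0)\},\qquad|v|\le\delta,\quad|\tau|\le\Lambda,\qquad|f(z')-t_0|\le\varepsilon_\Lambda,
\]
then $f(z')\in I^*$.
\end{quote}

Suppose instead that $s=f(z')\ge\sup I+\eta$, and put $t=f(x+re)$. Then $s-t\ge\eta$, so $|s-t_0|+|t-t_0|\le(2\Lambda+1)(s-t)$. By (iii), if $\varepsilon_\Lambda$ is small enough, the quotient $q=\{w(s)-w(t)\}/(s-t)$ satisfies $|q-w'(t_0)|<\kappa/(\Lambda+1)$. Applying \eqref{eq:mono} to $z'$ and $x+re$, we get
\[
0\le q^T\{v+\tau y(z_0)-e\}\le\kappa-2\kappa+(\Lambda+1)|q-w'(t_0)|<0,
\]
a contradiction. The case $f(z')\le\inf I-\eta$ is symmetric, with $x-re$ in place of $x+re$.

\emph{Step 3: thickness of a range of percentiles.} Let $N\ge2$ be an integer, to be fixed in Step 4. Partition $[0,1]$ into the $N$-adic intervals of length $h_n=N^{-n}$, and let $J_n(z)$ be the one that contains $f(z)$. For $z\in Q$, the set
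\[
\{z'\in Q\cap(z+\R e):f(z')\in J_n(z)\}
\]
is a segment, since $f$ is monotone along $e$. We call it a segment of level $n$ and denote its length by $\theta_n(z)$. For all large $n$,
\begin{equation}\label{eq:thick}
\kappa h_n/2\le\theta_n(z)\le Ch_n^{1/M}\qquad(z\in\mathcal E).
\end{equation}
The lower bound follows from (ii) and monotonicity, because one endpoint of $J_n(z)$ is at distance at least $h_n/2$ from $f(z)$.

For the upper bound, put $r=\min\{\theta_n(z)/5,r_1\}$, where $r_1$ is a small constant. One of the points $z\pm2re$ lies in the segment. Let $x$ be the midpoint between that point and $z$. Apply Step 2 with $z_0=z$, $\Lambda=1$ and $\tau=0$; its last hypothesis follows from (ii) when $r_1$ is small. It shows that $f$ maps $B(x,\delta r)$ into $J_n(z)^*$. By (iv), this ball has probability at least $cr^M$ when $r_1$ is small. As $U$ is uniform, $cr^M\le3h_n$. For large $n$ this forces $r=\theta_n(z)/5$, and \eqref{eq:thick} follows.

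\emph{Step 4: a scale at which segments split.} Each segment of level $n$ is divided into $N$ possibly empty segments of level $n+1$, its children. Call a child \emph{heavy} if its length is at least $N^{-2}$ times that of its parent. Call a segment \emph{rich} if it has at least $3l$ heavy children. Let $\mathcal E_n$ be the set of points of $\mathcal E$ whose segment of level $n$ is rich.

The function $\psi_n=\log(\theta_n/\theta_{n+1})$ is defined and nonnegative almost everywhere on $Q$. Consider a segment of length $\theta$. The integral of $\psi_n$ over a child of relative length $\pi$ is $\theta\pi\log(1/\pi)\le\theta\sqrt\pi$. The children that are not heavy therefore contribute at most $\theta$ in total. If the segment is not rich, its heavy children contribute at most $3l\theta$. On any heavy child, $\psi_n\le2\log N$. By Fubini's theorem,
\[
\int_{\mathcal E}\psi_n\le(3l+1)\vol(Q)+2\log N\,\vol(\mathcal E_n).
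\]
On the other hand, \eqref{eq:thick} gives $\sum_{k<n}\psi_k=\log(2M/\theta_n)\ge(n/M)\log N-C$ on $\mathcal E$. Hence
\[
\limsup_n\vol(\mathcal E_n)\ge\frac{\vol(\mathcal E)}{2M}-\frac{(3l+1)\vol(Q)}{2\log N}.
\]
Fix $N$ so large that the right side is positive. Then $\vol(\mathcal E_n)\ge c$ for infinitely many $n$.

For such an $n$, put $h=h_n$. For each $z\in\mathcal E_n$, select every third heavy child of its segment until $l$ have been chosen. There are $1/h$ possibilities for $J_n(z)$ and at most $2^N$ possible selections. We thus obtain an interval $J$ of length $h$, subintervals $I_1<\dots<I_l$ of length $h/N$ with disjoint neighborhoods $I_i^*$, and a set $\mathcal E'\subset\mathcal E$ with
\[
\vol(\mathcal E')\ge ch.
\]
Every $z\in\mathcal E'$ has $J_n(z)=J$, and the children of its segment that correspond to $I_1,\dots,I_l$ are heavy.

\emph{Step 5: the contradiction.} Fix an integer $K\ge1$. Take $n$ as in Step 4, and sufficiently large in terms of $K$. In this step, $c$ and $C$ depend on neither $K$ nor $n$. Fix $z_0\in\mathcal E'$, and write $t_0=f(z_0)$, $y=y(z_0)$ and $\Omega=\Omega(t_0)$.

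Let $z\in\mathcal E'$, and put $\theta=\theta_n(z)$ and $r=\theta/(3N^2)$. Let $x_i$ be the midpoint of the child that corresponds to $I_i$. Then $|x_i-z|\le\theta$ and $f(x_i\pm re)\in I_i$. For an integer $k$ with $|k|\le K$, consider the ball
\[
B(x_i+5k\theta y,\,\delta r)\subset B(z+5k\theta y,\,2\theta)\subset B(z,(5K+2)\theta).
\]
By (ii) and \eqref{eq:thick}, $|f-t_0|$ tends to zero uniformly on these balls as $n\to\infty$. Step 2, with $\Lambda=15KN^2$, shows that $f$ maps the first ball into $I_i^*$. By (iv), $g\ge\kappa$ on at least half of that ball. Therefore
\begin{equation}\label{eq:mass}
P\{Z\in B(z+5k\theta y,2\theta),\ U\in I_i^*\}\ge c_0\theta^M\qquad(|k|\le K,\ 1\le i\le l),
\end{equation}
where $c_0>0$ does not depend on $K$ or $n$.

The $2K+1$ balls in \eqref{eq:mass} are disjoint, and we call them the \emph{row} of $z$. They lie in $z+\theta\mathcal T$, where $\mathcal T=B(0,2)+[-5K,5K]y$. The set $\mathcal T$ is the open unit ball of a norm, and $\vol(\mathcal T)\le CK$. Cover a compact subset of $\mathcal E'$, having at least half its volume, by finitely many of the sets $z+\theta_n(z)\mathcal T$. By Vitali's covering lemma in this norm, a disjoint subfamily has total volume at least $3^{-M}\vol(\mathcal E')/2$.

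List the balls in the rows of this subfamily as $B(z_a,r_a)$. Each has $r_a=2\theta$, with the value of $\theta$ for its row, and we put $m_a=c_0\theta^M$. The factor $2K+1$ in the number of balls compensates for the factor $K$ in $\vol(\mathcal T)$. Together with \eqref{eq:thick}, this gives
\begin{equation}\label{eq:total}
\sum_am_a\ge ch,\qquad\sum_am_ar_a\ge ch^2 .
\end{equation}
Apply Lemma~\ref{le:loop} to the intervals $I_i^*\subset J^*$. By the second inequality in \eqref{eq:total},
\begin{equation}\label{eq:upper}
S\le Ch\sum_am_ar_a .
\end{equation}

For large $n$, all the centers are so close to $\mathcal E$ that (i) gives $y^T\Omega z_{a'}\ge\kappa$. Fix $a'$ and one row. Pairing $k$ with $-k$, we find
\[
\sum_{k=-K}^K|(z+5k\theta y)^T\Omega z_{a'}|\ge\sum_{k=1}^K10k\theta\kappa\ge K\kappa\,(2K+1)\,2\theta .
\]
Summing with the weights $m_am_{a'}$ and using \eqref{eq:total}, we obtain
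\[
S\ge K\kappa\Bigl(\sum_am_ar_a\Bigr)\Bigl(\sum_{a'}m_{a'}\Bigr)\ge cKh\sum_am_ar_a .
\]
With \eqref{eq:upper}, this gives $K\le C$. Since $K$ was arbitrary, we have a contradiction, and (b) is proved.

\paragraph{Proof of (c).}
If $\Omega(t)$ is nonsingular almost everywhere, then (b) gives $p=b(U)$, as both vectors have sum $M$. So $V$ is sufficient.

Conversely, suppose that $V$ is sufficient and that $\Omega(t)$ is singular on a set of positive measure. On a subset $T_0$ of positive measure, its rank is constant and a fixed minor of that order is bounded away from zero. Cramer's rule then provides nonzero vectors $v(t)\in\ker\Omega(t)$ that are bounded and Lipschitz on $T_0$. By \eqref{eq:wprime} and skew-symmetry, for $t\in T_0$ and $0\le s\le1$,
\begin{equation}\label{eq:kernel}
|v(t)^T\{w(s)-w(t)\}|=\Bigl|\int_t^sv(t)^T\{\Omega(t)-\Omega(u)\}b(u)\,du\Bigr|\le C(s-t)^2 .
\end{equation}

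Sufficiency means that $p=b(U)$ almost surely. We can therefore choose a compact set $\mathcal E$ of positive volume on which $f(z)\in T_0$, $z$ is a multiple of $b(f(z))$, $\Omega(f(z))b(f(z))\ne0$, and \eqref{eq:quad} holds with a common constant. For $\tau>0$, put $\Phi_\tau(z)=z+\tau v(f(z))$ on $\mathcal E$. By \eqref{eq:quad} and \eqref{eq:kernel}, $f(\Phi_\tau(z))=f(z)$ when $\tau$ is small.

By \eqref{eq:lip}, $v\circ f$ is Lipschitz on $\mathcal E$, so $\vol(\Phi_\tau(\mathcal E))\ge(1-C\tau)^M\vol(\mathcal E)$. Also, $\Phi_\tau(\mathcal E)$ lies in the $C\tau$-neighborhood of $\mathcal E$, whose volume tends to $\vol(\mathcal E)$ as $\tau\to0$. Hence $\Phi_\tau(\mathcal E)$ meets $\mathcal E$ for small $\tau$. We obtain points $z$ and $z+\tau v(t)$ of $\mathcal E$ at which $f$ takes the same value $t$. Both are multiples of $b(t)$, so $v(t)$ is one too. This contradicts $\Omega(t)b(t)\ne0$. \qed

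\subsection*{A3: Proof of Theorem \ref{th:rough}}

For HUM, Section A1 shows that $\Omega(t)$ has rank $2\lfloor M/2\rfloor$ for $0<t<1$. So it is enough to treat a maximizer for which the rank is at least four almost everywhere. Fix a Borel version of $b$. Let $\Gamma$ be the Borel set of all $z$ such that, with $t=f(z)$, the matrix $\Omega(t)$ has rank at least four and $z\in\R b(t)+\ker\Omega(t)$. By Theorem~\ref{th:main}(b), $Z\in\Gamma$ almost surely. For every $t$,
\begin{equation}\label{eq:small}
\Gamma\cap\{f=t\}\text{ lies in a linear subspace of dimension at most }M-3 .
\end{equation}

\paragraph{Discontinuity.}
Suppose that $V$ agrees almost everywhere on a ball with a continuous function $s$. Then $f\circ p$ agrees there almost everywhere with the continuous function $G\circ s$. By (A2), we may pass to an open subset on which $p$ is part of a $C^1$ coordinate system. By Fubini's theorem and homogeneity, there is a ball $B\subset\R^M$ on which $g>0$ almost everywhere and $f$ agrees almost everywhere with a continuous function. Since $\nabla\varphi=w\circ f$ almost everywhere, $\varphi$ is $C^1$ on $B$. Thus the maximizer is unique at every point of $B$, and $f$ is continuous on $B$.

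The level set $B\cap\{f=t\}=B\cap\{z:\varphi(z)\le w(t)^Tz\}$ is convex. It has volume zero because $U$ is uniform, so it lies in a hyperplane. Choose two points of $B$ at which $f$ differs, and a thin cylinder in $B$ around the segment that joins them. We can arrange that $f<t_1$ on one end face and $f>t_2$ on the other, where $t_1<t_2$. Use coordinates $(v,u)$, where $u$ runs along the axis and $v$ ranges over a ball $B'\subset\R^{M-1}$ centered at zero.

For $t_1<t<t_2$, the level set meets every line of the cylinder parallel to the axis. Within the cylinder it is therefore the graph of an affine function $\ell_t$ on $B'$. These functions have uniformly bounded gradients. For $s\ne t$, the difference $\ell_s-\ell_t$ has constant sign on $B'$, which implies $|\ell_s(v)-\ell_t(v)|\le2|\ell_s(0)-\ell_t(0)|$. As $\ell_{f(0,u)}(0)=u$, the map
\[
\Psi(v,u)=\bigl(v,\ell_{f(0,u)}(v)\bigr),\qquad v\in B',\quad t_1<f(0,u)<t_2,
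\]
is Lipschitz. Its image is the part of the cylinder where $t_1<f<t_2$, which has positive volume. By \eqref{eq:small} and Fubini's theorem, $\Psi^{-1}(\Gamma)$ is a null set. Lipschitz maps preserve null sets, so $\Gamma$ meets the image in a null set. This is impossible, because $\Gamma$ contains almost all of $B$.

\paragraph{Zero gradient.}
Let $\mathcal E_k$ be the closed set of all $z$ with $|f(z')-f(z)|\le k|z'-z|$ for every $z'$. By \eqref{eq:lip}, $Z\in\bigcup_k\mathcal E_k$ almost surely. By Stepanov's theorem \cite[3.1.9]{federer}, $f$ is differentiable almost everywhere on $\mathcal E_k$. Its gradient there agrees almost everywhere with that of a Lipschitz extension of $f|_{\mathcal E_k}$. The coarea formula \cite{evans} and \eqref{eq:small} give
\[
\int_{\mathcal E_k\cap\Gamma}|\nabla f|=\int_0^1\mathcal H^{M-1}(\mathcal E_k\cap\Gamma\cap\{f=t\})\,dt=0,
\]
where $\mathcal H^{M-1}$ is Hausdorff measure. So $\nabla f(Z)=0$ almost surely, and by homogeneity $\nabla f(p)=0$ almost surely. The chain rule and (A2) show that $f\circ p$ has gradient zero almost everywhere on $\mathcal X$. \qed

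\subsection*{A4: Proof of Theorem \ref{th:near}}

Let $D(V_n)\to D^*$, and let $U_n$ be the percentile of $V_n$. By the compactness argument in Section A2, a subsequence of $(p,U_n)$ converges in law to $(p,U)$, where $U=f(p)$ is the percentile of an optimal score. We work along this subsequence.

For (a), Theorem~\ref{th:parity} gives $p=b(U)$. Choose a continuous $\tilde b$ with $E|b(U)-\tilde b(U)|^2<\varepsilon$. The variable $U_n$ is a function of $V_n$ and an independent randomizer, so
\[
E|p-E(p\mid V_n)|^2\le E|p-\tilde b(U_n)|^2\longrightarrow E|b(U)-\tilde b(U)|^2<\varepsilon .
\]
Thus no sequence with $D(V_n)\to D^*$ can violate the stated bound for every $n$. This proves (a).

For (b), choose a continuous $\tilde f$ with $E|f(p)-\tilde f(p)|<\varepsilon$. Since $E|U_n-\tilde f(p)|\to E|f(p)-\tilde f(p)|$, we get $\limsup_nE|U_n-f(p)|\le2\varepsilon$. Hence $G_n\circ s_n\to f\circ p$ in $L^1(F)$. If these functions were equicontinuous on a ball, the Arzel\`a--Ascoli theorem would make $f\circ p$ almost everywhere equal to a continuous function on a smaller ball. This contradicts Theorem~\ref{th:rough}. \qed

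\subsection*{A5: Proofs of the Corollaries}

\paragraph{Corollary \ref{co:added}.}
If $T$ is sufficient, an optimal score is a function of $p$, and hence of $T$. Conversely, suppose that the supremum over scores based on $T$ is $D^*$. The existence argument in Section A2, applied to the laws of $T$, shows that this supremum is attained. By Theorem~\ref{th:parity}(a), $p$ is then a function of $(T,\zeta,\zeta')$. The randomizers are independent of $\X$, so $p=E(p\mid T,\zeta,\zeta')=E(p\mid T)$, and $T$ is sufficient. For odd $M$, take $T$ to be an optimal score and apply Theorem~\ref{th:parity}(b). \qed

\paragraph{Corollary \ref{co:pair}.}
When $\Omega$ is constant, \eqref{eq:wprime} gives $w(t)^Tp=w(0)^Tp+(\int_0^tb)^T\Omega p$. By Theorem~\ref{th:main}(a), $U$ depends only on the direction of $\Omega p$, a vector that is almost surely nonzero. By Theorem~\ref{th:main}(b), this direction is a function of $U$.

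For the average of adjacent AUCs, $\Omega$ is tridiagonal with positive entries above the diagonal, and has rank $2\lfloor M/2\rfloor$ as in Section A1. For the concordance index, $\Omega$ has the same rank as the matrix with entries $\operatorname{sign}(k-j)$. Subtracting consecutive rows shows that a null vector of that matrix satisfies $v_j+v_{j+1}=0$ for all $j<M$, so the kernel has dimension at most one. The rank of a skew-symmetric matrix is even, so it is again $2\lfloor M/2\rfloor$. Theorems~\ref{th:main}(c) and~\ref{th:rough} now apply. \qed

\end{document}
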